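# Deploying per-destination Netflow on shortest-path networks: three of Kiefer's criteria are easy and the others are NP-hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouhtou, Gaubert and Sagnol select the links on which to run Netflow by maximizing Kiefer's criterion $\Phi_p$ of an information matrix $M$. Their hardness proof uses an arbitrary set system, with no network behind it. We ask for which $p$ the problem remains hard when $M$ comes from a routed network.

We assume that all Origin-Destination pairs are present and follow unique shortest paths for directed link weights, that Netflow reports one volume per destination, and that all links have the same cost. For $p\le0$, we also assume a fixed positive background sampling rate on every link, so that $M$ is nonsingular. The problem is then polynomial for $p\in\{-1,0,1\}$ (the A-, D- and T-criteria). It is NP-hard for $p=-\infty$ and for every other fixed rational $p<1$.

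Selecting the links that carry the most destinations is A- and D-optimal. Without background sampling, the same rule maximizes the rank of $M$. Yet in that setting, for $0<p<1$, it is NP-hard to approximate the maximum of $\operatorname{trace}M^p$ within any factor above $e^{-1}\sum_{j\ge1}j^p/j!$, a number which tends to $1-1/e$ as $p\to0$.

**Keywords:** Netflow deployment, Kiefer's criteria, shortest-path routing, hardness of approximation.

## 1. INTRODUCTION

### 1.1 Background

An operator who wants to know the traffic on each Origin-Destination (OD) pair has two sources of data. SNMP counters give the total load of every link, which is usually too little to determine the flows. Netflow breaks the load of a link into components, but only a few links can be equipped.

Bouhtou, Gaubert and Sagnol [5] treat the choice of these links as an experimental design problem. They maximize a power mean $\Phi_p$ of the eigenvalues of the information matrix $M$, where $-\infty\le p\le1$. For small $p>0$, they view $\operatorname{trace}M^p$ as a regularized rank. They prove that this function is submodular, so that the greedy algorithm achieves the factor $1-1/e$. They also prove that this factor is optimal for the rank, unless $P=NP$.

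### 1.2 The role of the exponent

The reduction of [5] discards the SNMP data and lets each interface observe an arbitrary set of flows. In a network, both kinds of observation are dictated by the same routes. We study what is left of the hardness in the measurement model of the first experiment of [5], where Netflow identifies the exit router of a packet but not its entry router.

The answer depends on $p$ in an unexpected way. In the table below, the entries with $p\le0$ assume background sampling, as explained in Section 2.

| Exponent | Complexity | Source of hardness, or optimal rule |
|---|---|---|
| $p=-\infty$ | NP-hard | Vertex Cover |
| $-\infty<p<-1$ | NP-hard | Independent Set |
| $p=-1$ | polynomial | links with the most destinations |
| $-1<p<0$ | NP-hard | Clique |
| $p=0$ | polynomial | links with the most destinations |
| $0<p<1$ | NP-hard | Independent Set |
| $p=1$ | polynomial | links with the most flows |

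Without background sampling, the rank can be maximized exactly. For $p=0.05$, one of the values used in [5], it is NP-hard to approximate its regularization within the factor $0.644$, while the greedy algorithm guarantees $0.632$. In this model, the regularization is thus the source of the hardness.

Section 2 states the problem and the classification. Section 3 proves the hardness results, and Section 4 solves the remaining cases.

### 1.3 Related Work

Suh, Guo, Kurose and Towsley [15] showed that several monitor placement problems are NP-hard. Their objectives measure the coverage of flows rather than the quality of an estimator.

Sagnol [13] developed the theory of $\operatorname{trace}(\sum_iw_iM_i)^p$ for arbitrary positive semidefinite matrices and $0\le p\le1$, including guarantees for rounding. For arbitrary observation vectors, D-optimal and A-optimal design are NP-hard, by results of Welch [16] and of Nikolov, Singh and Tantipongpipat [11].

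Sagnol, Gaubert and Bouhtou [14] optimize sampling rates on large networks through a sequence of second order cone programs.

Barman, Fawzi and Fermé [3] determined the approximability of concave coverage. For the power function, their problem is the maximization of $\operatorname{trace}(\sum_iw_iM_i)^p$ with arbitrary diagonal $0/1$ matrices. Its threshold is
$$\alpha_p=e^{-1}\sum_{j\ge1}\frac{j^p}{j!}.$$

To our knowledge, the complexity of these criteria on routed networks has not been classified before. Our inapproximability theorem starts from the construction of [3], and the constant is theirs. What we add is that it survives the constraints imposed by unique shortest paths, a full traffic matrix and the SNMP data.

## 2. MEASUREMENT MODEL AND PROBLEM STATEMENT

A *network* is a strongly connected directed graph on $N$ nodes, with positive integer link lengths for which all shortest paths are unique. Opposite links may have different lengths. There is one unknown flow $x_{o,d}$ for each of the $m=N(N-1)$ ordered pairs of distinct nodes, and it follows the shortest path from $o$ to $d$.

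Let $\ell_e$ be the number of flows that use the link $e$, and $\nu_e$ the number of their distinct destinations. The SNMP matrix $A$ has one row per link, which is the indicator vector of the flows using it. The Netflow matrix $A^{(e)}$ has one row for each of the $\nu_e$ destinations $d$, which is the indicator vector of the flows that use $e$ and end at $d$.

A *design* is a set $W$ of links, with indicator vector $w$. As in [5], the noises are independent, SNMP counts have unit variance, and a Netflow report sampled at rate $t$ has variance $1/t$. We allow a fixed background rate $a\ge0$ on every link. The information matrix is
$$M(W)=A^TA+\sum_et_e\,{A^{(e)}}^TA^{(e)},\qquad t_e=a+w_e. \tag{1}$$

Kiefer's criterion is $\Phi_p(M)=(\frac1m\operatorname{trace}M^p)^{1/p}$, with the limiting cases $\Phi_0(M)=(\det M)^{1/m}$ and $\Phi_{-\infty}(M)=\lambda_{\min}(M)$. Given a network and an integer $n$, we want a design solving
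$$\max_{|W|\le n}\ \Phi_p(M(W)). \tag{2}$$
The parameters $a$ and $p$ are fixed rational numbers, except that $p$ may be $-\infty$.

The case $a=0$ is the unit-cost problem of [5]. We shall see that $M(W)$ is then singular unless $W$ contains every link with $\nu_e\ge2$. So for $a=0$ we consider only $0\le p\le1$, and we let $p=0$ stand for the maximization of the rank. For $a>0$, we consider the whole range $-\infty\le p\le1$. We call these pairs $(p,a)$ *admissible*.

**THEOREM 2.1.** *Let $(p,a)$ be admissible. Problem (2) can be solved in polynomial time if $p\in\{-1,0,1\}$, and it is NP-hard otherwise.*

This combines Theorem 3.2 and Corollary 4.2.

We shall use two standard facts [4], valid for $0<p<1$ and positive semidefinite $X,Y$. The first is
$$\operatorname{trace}X^p\le\operatorname{trace}(X+Y)^p\le\operatorname{trace}X^p+\operatorname{trace}Y^p. \tag{3}$$
The second concerns the diagonal blocks $X_1,\dots,X_r$ of $X$ for a partition of the coordinates:
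$$\operatorname{trace}X_1^p\le\operatorname{trace}X^p\le\sum_j\operatorname{trace}X_j^p. \tag{4}$$
We write $J_r$ for the $r\times r$ all-ones matrix.

## 3. HARDNESS AND INAPPROXIMABILITY RESULTS

We first determine, on a small example, the sign of the interaction between two monitors. We then replicate this example to prove NP-hardness. A different construction gives the inapproximability bound.

### 3.1 Two monitors feeding the same link

**Example.** Three flows go to a node $d$. One starts at a hub $h$. The other two start at $u_1$ and $u_2$ and pass through $h$. Suppose that Netflow observes these two flows at rates $t$ and $u$ before they reach $h$. Suppose also that the link $h\to d$ is not selected and carries no other flow. These observations give the matrix
$$Q(t,u)=(1+a)J_3+\operatorname{diag}(t,u,0).$$
Put $Q_0=Q(a,a)$, $Q_1=Q(a+1,a)$ and $Q_2=Q(a+1,a+1)$. For real $p$, let $\psi_j(p)$ be the sum of the $p$-th powers of the nonzero eigenvalues of $Q_j$. The interaction between the two monitors is
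$$\Delta(p)=\psi_0(p)-2\psi_1(p)+\psi_2(p).$$

**LEMMA 3.1.** *If $a>0$, then $\Delta(p)$ has the sign of $(p+1)p^2(p-1)(p-2)(p-3)$ for every real $p$. If $a=0$, it has the sign of $p(p-1)(p-2)(p-3)$.*

PROOF. We use Laguerre's form of Descartes' rule [10]. Consider a function $p\mapsto\sum_jc_j\lambda_j^p$, with $0<\lambda_1<\lambda_2<\cdots$ and nonzero coefficients. The rule says that its number of real zeros, counted with multiplicity, is at most the number of sign changes in the sequence $(c_j)$.

Only the eigenvalues of $Q_1$ can have negative coefficients in $\Delta$. So $\Delta$, if it is not identically zero, has at most six zeros. When $a=0$, the matrix $Q_1$ has rank two and there are at most four. We now exhibit that many.

The spectrum of $Q(t,u)$ is symmetric in $t$ and $u$. Hence $\Delta$ is a mixed difference in $(t,u)$, to which terms depending on only one of the variables contribute nothing.

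Write $Q=(1+a)J_3+tE_1+uE_2$, where $E_1,E_2$ are coordinate projections, and expand $\operatorname{trace}Q^p$ for $p=1,2,3,4$. A word in which $E_1$ and $E_2$ are cyclically adjacent has trace zero. This covers every word of length at most three that contains both, so
$$\Delta(1)=\Delta(2)=\Delta(3)=0.$$
For $p=4$, the only other words containing both are the four rotations of $E_1J_3E_2J_3$. They contribute $4(1+a)^2tu$, so $\Delta(4)=4(1+a)^2>0$.

If $a=0$, the ranks of $Q_0,Q_1,Q_2$ are $1,2,3$, and $p=0$ is the fourth zero. If $a>0$, all three ranks equal $3$, and
$$\det Q=(1+a)tu,\qquad \operatorname{trace}Q^{-1}=\frac1{1+a}+\frac2t+\frac2u.$$
Since $\psi_j'(0)=\log\det Q_j$, we get $\Delta(0)=\Delta'(0)=\Delta(-1)=0$.

In both cases we have found all the zeros with their exact multiplicities. The signs follow from $\Delta(4)>0$. $\square$

Maximizing $\Phi_p$ means maximizing $\operatorname{trace}M^p$ when $p>0$, and minimizing it when $p<0$. The two monitors are therefore substitutes when $p<-1$ or $0<p<1$. They are complements when $-1<p<0$.

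### 3.2 Hardness outside three exponents

**THEOREM 3.2.** *Let $(p,a)$ be admissible, with $p\notin\{-1,0,1\}$. Finding an optimal design for (2) is NP-hard, even if the link lengths belong to $\{2,3,5\}$ and every route has at most two links.*

PROOF. Independent Set and Vertex Cover are NP-hard on cubic graphs [8]. By taking complements, Clique is NP-hard on regular graphs. Let $G=(V,E)$ be regular of degree $\delta$, let $n\le|V|$, and let $K$ be an integer chosen below.

*The network.* There is a hub $h$ and a node $u_i$ for each $i\in V$. For each edge of $G$ there are $K$ further nodes, called the *sinks* of that edge. Every ordered pair of distinct nodes is a link, with the following length:

- length $2$ for the *spokes* $u_i\to h$ and for the links from $h$ to the sinks;
- length $5$ for $u_i\to d$, when $d$ is a sink of an edge containing $i$;
- length $3$ otherwise.

A link of length $2$ or $3$ is the unique shortest path between its ends. When $u_i\to d$ has length $5$, the unique shortest path is $u_i\to h\to d$.

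*The information matrix.* Let $W$ be a design with $|W|\le n$. Let $I\subseteq V$ index its spokes, and let $t_i$ be the rate on spoke $i$. The flows on a spoke have distinct destinations, while every other link carries at most one destination. Therefore $M(W)=M^\circ+R$, where $M^\circ$ is block diagonal and consists of

- $K$ blocks $Q(t_i,t_j)$ for each edge $\{i,j\}$;
- the scalar $t_i$ for each flow $(u_i,h)$;
- the scalar $1+a$ for each remaining flow.

The matrix $R$ is a sum of at most $2|V|$ positive semidefinite matrices of rank one. The SNMP count of each spoke gives one, with eigenvalue $\delta K+1$. Each link of $W$ other than a spoke gives at most one, with eigenvalue at most $3$.

*Finite $p$.* Let $e(I)$ be the number of edges of $G$ inside $I$, and put
$$g(I)=\sum_{\{i,j\}\in E}\psi_{|I\cap\{i,j\}|}=|E|\psi_0+\delta|I|(\psi_1-\psi_0)+e(I)\Delta(p).$$

If $p>0$, then (3) shows that $\operatorname{trace}M(W)^p$ and $\operatorname{trace}(M^\circ)^p$ differ by at most $|V|(\delta K+1)^p+3n$.

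If $p<0$, list the eigenvalues in increasing order. Weyl's inequalities give $\lambda_j(M^\circ)\le\lambda_j(M(W))\le\lambda_{j+2|V|}(M^\circ)$, whenever the indices are defined. So the two traces differ by at most $2|V|\lambda_{\min}(M^\circ)^p$. Moreover $\lambda_{\min}(M^\circ)\ge\min(a,\lambda_{\min}(Q_0))>0$.

In both cases there is a number $\kappa$, independent of $W$, such that
$$\big|\operatorname{trace}M(W)^p-\kappa-Kg(I)\big|\le c\,|V|^2K^{\max(p,0)}, \tag{5}$$
where $c$ depends only on $p$ and $a$. By Lemma 3.1, $\Delta(p)\ne0$. As $p<1$, we can choose $K$ polynomial in $|V|$ so that the right side of (5) is less than $K|\Delta(p)|/2$.

Now let $W$ be optimal, and enlarge $I$ to a set $I'$ of exactly $n$ vertices. Since $Q_0\preceq Q_1\preceq Q_2$, this does not make $g$ worse. Compare $W$, through (5), with any design made of $n$ spokes. We find that $g(I')$ differs by less than $|\Delta(p)|$ from the best value of $g$ on sets of size $n$. On these sets, the values of $g$ differ by integer multiples of $\Delta(p)$. Hence $I'$ attains the best value.

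By Lemma 3.1, if $p<-1$ or $0<p<1$, then $I'$ spans the fewest edges among sets of size $n$. This decides Independent Set. If $-1<p<0$, it spans the most edges, which decides Clique.

*The case $p=-\infty$.* Take $K>2|V|$ and put $\lambda=\lambda_{\min}(Q_0)$. The test vector $(1,1,-2)$ gives $\lambda\le a/3<a$.

We also have $\lambda_{\min}(Q_1)>\lambda$. Otherwise there would be a vector $x\ne0$ with $Q_0x=\lambda x$ and $x_1=0$. The first row of this equation gives $x_2+x_3=0$. The second then gives $(a-\lambda)x_2=0$, so $x=0$, a contradiction.

If $I$ is a vertex cover, it follows that $\lambda_{\min}(M(W))\ge\lambda_{\min}(M^\circ)>\lambda$. If it is not, then $\lambda$ is the smallest eigenvalue of $M^\circ$, with multiplicity at least $K>\operatorname{rank}R$. Its eigenspace meets $\ker R$ nontrivially, so $\lambda_{\min}(M(W))=\lambda$. An optimal design thus yields a vertex cover of size at most $n$ whenever one exists. $\square$

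### 3.3 Inapproximability of the regularized rank

In this subsection $a=0$, and we write $\varphi_p(W)=\operatorname{trace}M(W)^p$. We need two lemmas.

The first is the hardness theorem of [3] for the power function, in a form that has bounded frequencies and allows random solutions. As this form is not the one stated in [3], we prove it in the appendix.

**LEMMA 3.3.** *For $0<p<1$ and $\varepsilon>0$, there is an integer $F\ge2$ with the following property. Given an integer $k$ and subsets $S_1,\dots,S_s$ of a set $\Omega$, each element of which lies in at most $F$ of them, it is NP-hard to distinguish between these two cases:*

*(Y) some $k$ of the sets cover every element exactly once;*

*(N) every random subset $I$ of $\{1,\dots,s\}$ with $\mathbb E|I|\le k$ satisfies*
$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\mathbb E\,|\{i\in I:\omega\in S_i\}|^p\le\alpha_p+\varepsilon.$$

We would like to represent each set by a link, and each element by a route through the links of its sets. Such routes need not be shortest paths. We therefore replace each set by many links, indexed by a vector space, and move between them by translations.

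Replacing vertices by clouds to remove short cycles is a known device, used with random choices by Guruswami and Lee [9]. Our translations borrow from the small-bias sets of [2] and from Wenger's graphs [17]. Part (ii) below is the usual estimate for walks on expanders [1].

Let $q$ be a prime and $\zeta<q$ a positive integer. Put $\Gamma=\mathbb F_q^{2F}$ and $\mu(z)=(1,z,\dots,z^{2F-1})$. For $Z\subseteq\mathbb F_q$, define
$$\Sigma(Z)=\{y\,\mu(z):y\in\mathbb F_q\setminus\{0\},\ z\in Z\}.$$

**LEMMA 3.4.** *Let $1\le f\le F$, and let $Z_1,\dots,Z_{f-1}$ be disjoint subsets of $\mathbb F_q$ of size $\zeta$.*

*(i) Let $\sigma_j\in\Sigma(Z_j)$. If $\sigma_1+\dots+\sigma_{f-1}$ is written as a sum of at most $f-1$ vectors of $\Sigma(\mathbb F_q)$, then these vectors are the $\sigma_j$, up to order.*

*(ii) Choose $v_1\in\Gamma$ and $\sigma_j\in\Sigma(Z_j)$ uniformly and independently, and put $v_{j+1}=v_j+\sigma_j$. For all $B_1,\dots,B_f\subseteq\Gamma$,*
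$$\Big|\Pr[v_j\in B_j\text{ for all }j]-\prod_j\frac{|B_j|}{|\Gamma|}\Big|\le\frac{2F^2}{\zeta}.$$

PROOF. (i) Write $\sigma_j=y_j\mu(z_j)$. Fewer than $2F$ values of $z$ occur in the two sums, and the corresponding Vandermonde vectors $\mu(z)$ are linearly independent. So each of the $f-1$ distinct values $z_j$ occurs in the second sum. It then occurs exactly once, and with the coefficient $y_j$.

(ii) Work in $L^2(\Gamma)$ with the uniform probability. Let $T_j$ be the operator that averages the translations by $\Sigma(Z_j)$, and let $\Pi$ be the projection on the constants.

The characters of $\Gamma$ diagonalize $T_j$. The one indexed by $\xi\ne0$ has eigenvalue $\mathbb E_{y,z}\exp(2\pi i\,y\langle\xi,\mu(z)\rangle/q)$. The average over $y$ equals $1$ at the fewer than $2F$ roots of the polynomial $z\mapsto\langle\xi,\mu(z)\rangle$, and $-1/(q-1)$ elsewhere. Hence $\|T_j-\Pi\|\le2F/\zeta$.

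Let $G_j$ be the multiplication by the indicator of $B_j$. The probability in the statement is $\langle1,G_1T_1G_2\cdots T_{f-1}G_f1\rangle$. Replacing every $T_j$ by $\Pi$ gives the product. All these operators are contractions, so each replacement changes the value by at most $2F/\zeta$. $\square$

**THEOREM 3.5.** *Let $a=0$, and fix a rational $p\in(0,1)$. It is NP-hard to approximate $\max_{|W|\le n}\varphi_p(W)$ within any constant factor larger than $\alpha_p$.*

PROOF. Fix $\varepsilon>0$ and take an instance of Lemma 3.3. We may assume that every element lies in some set, since otherwise (Y) fails.

*Parameters.* Fix an integer $\zeta\ge2^{F+1}F^3/\varepsilon$. Let $q$ be the least prime above $\max(|\Omega|F\zeta,\,1+2k/\varepsilon)$. Choose pairwise disjoint sets $Z_{\omega,j}\subseteq\mathbb F_q$ of size $\zeta$, for $\omega\in\Omega$ and $1\le j<F$. Each set $\Sigma_{\omega,j}=\Sigma(Z_{\omega,j})$ has $D=\zeta(q-1)\ge2k/\varepsilon$ elements.

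A *type* is a tuple $\tau=(\omega,v_1,\sigma_1,\dots,\sigma_{F-1})$, with $v_1\in\Gamma$ and $\sigma_j\in\Sigma_{\omega,j}$. There are $H=|\Omega||\Gamma|D^{F-1}$ types. Put
$$C=\big\lceil(19H/\varepsilon)^{1/(1-p)}\big\rceil,\qquad n=k|\Gamma|C.$$
A last integer $K$ will be chosen at the end.

*The core.* For each $i\le s$, $v\in\Gamma$ and $c\le C$, create a *set link* $(i,v,c)$ between two new nodes.

Let $\omega$ be an element, and let $i_1<\dots<i_f$ index the sets containing it. For all $j<f$, $\sigma\in\Sigma_{\omega,j}$, $v$ and $c$, add a *connector* from the head of $(i_j,v,c)$ to the tail of $(i_{j+1},v+\sigma,c)$. Set links and connectors have length $1$.

A type $\tau$ and an index $c$ define a path $P(\tau,c)$ of length $2f-1$. It runs through the set links $(i_j,v_j,c)$ for $j=1,\dots,f$, where $v_{j+1}=v_j+\sigma_j$.

*The rest of the network.* Add a gateway $o_{\tau,c}$ for each pair $(\tau,c)$, and a gateway $d_\tau$ for each type. Call the ordered pairs $(o_{\tau,c},d_\tau)$ *special*. Add *access links* of length $4F$ from $o_{\tau,c}$ to the first node of $P(\tau,c)$, and from its last node to $d_\tau$.

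The core nodes and the gateways form the *backbone*. Let $b$ be its number of nodes, which does not depend on $K$. Every ordered pair of distinct backbone nodes that is neither special nor already a link receives a *default link* of length $6F$.

Finally, attach $K-1$ leaves to each $o_{\tau,c}$ and $CK-1$ leaves to each $d_\tau$, by links of length $1$ in both directions. A gateway together with its leaves is a *cluster*. For $K\ge b$, we have $N\le3HCK$.

To remove ties, number the links from $1$ to $l$, multiply all lengths by $2^{l+1}$, and add $2^i$ to the length of link $i$. This preserves every strict comparison between paths, so we argue with the original lengths.

*The routes between gateways.* A path of at least two links between gateways has length at least $8F$. So a pair of gateways that is not special uses its default link.

For a special pair, the path through $P(\tau,c)$ has length $8F+2f-1<10F$. Any path containing a default link has length at least $10F$. So the shortest path consists of the two access links of $(\tau,c)$ and a path in the core with at most $f-1$ connectors.

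The translations of these connectors add up to $\sigma_1+\dots+\sigma_{f-1}$. By Lemma 3.4(i), they are the $\sigma_j$. A connector with translation $\sigma_j$ leads from the index $i_j$ to the index $i_{j+1}$, so their order is forced. The route therefore follows $P(\tau,c)$.

Call a flow *special* if it goes from the cluster of some $o_{\tau,c}$ to the cluster of $d_\tau$. For a design $W$, let $M'$ be the sum of ${A^{(e)}}^TA^{(e)}$ over the backbone links $e\in W$. Let $r(\tau,c)$ be the number of links of $W$ on the route from $o_{\tau,c}$ to $d_\tau$.

The principal submatrix of $M'$ on the special flows is block diagonal, with $CK$ blocks $r(\tau,c)J_K$ for each pair $(\tau,c)$. The trace of its $p$-th power is therefore
$$\Theta\cdot\mathbb E_{\tau,c}\,r(\tau,c)^p,\qquad\text{where }\Theta=HC^2K^{1+p} \tag{6}$$
and $(\tau,c)$ is uniform.

*Case (Y).* Select the $n$ set links $(i,v,c)$ whose index $i$ belongs to the exact cover. Then $r(\tau,c)=1$ for every pair. By (3), (4) and (6), $\varphi_p(W)\ge\Theta$.

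*Case (N).* Let $|W|\le n$. Using (3), we separate $A^TA$, the Netflow terms of the leaf links, and $M'$. Using (4), we split $M'$ according to three classes of flows. This bounds $\varphi_p(W)$ by the sum of five contributions.

1. *SNMP.* There are at most $2N$ leaf links, each carrying fewer than $N$ flows, and at most $b^2$ other links. So
$$\operatorname{trace}(A^TA)^p\le\sum_e\ell_e^p\le2N^{1+p}+b^2N^{2p}\le18HC^{p-1}\Theta+b^2N^{2p}.$$

2. *Netflow on leaf links.* The nonzero eigenvalues of ${A^{(e)}}^TA^{(e)}$ are positive integers with sum $\ell_e$. These links thus contribute at most $nN$.

3. *Flows with an endpoint in the core.* There are at most $2bN$ of them, and the diagonal entries of $M'$ are at most $n$. By (4), they contribute at most $2bnN$.

4. *Flows with both ends in clusters that are not special.* In the backbone, they use only default links. On these flows, a default link from a cluster of size $x$ to a cluster of size $y$ contributes $yx^p$. This is at most $CK^{1+p}=\Theta/(HC)$, unless both gateways are of the form $d_\tau$. There are at most $H^2$ such exceptions, each contributing $C^p\Theta/(HC)$. The total is at most $\big(n/(HC)+HC^{p-1}\big)\Theta$.

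5. *Special flows.* They contribute the quantity (6).

It remains to bound (6). Let $r_0(\tau,c)$ count only the set links of $W$ on the route, so that $r^p\le r_0^p+(r-r_0)$. A connector lies on $D^{F-2}$ of the $HC$ special routes, and an access link lies on one. Hence
$$\mathbb E(r-r_0)\le\frac{nD^{F-2}}{HC}\le\frac kD\le\frac\varepsilon2.$$
In particular, $n/(HC)\le\varepsilon/2$ as well.

Let $\beta_{i,c}$ be the fraction of the vectors $v\in\Gamma$ for which $(i,v,c)\in W$. Draw $c$ uniformly, and then put each index $i$ in $I$ independently with probability $\beta_{i,c}$. We have $\mathbb E|I|\le k$.

Fix $\omega$ and $c$. Compare the pattern of selected set links along $P(\tau,c)$ with the pattern of membership of $i_1,\dots,i_f$ in $I$. By Lemma 3.4(ii), each of the $2^f$ patterns has the same probability in both, up to $2F^2/\zeta$. Property (N) then gives
$$\mathbb E\,r_0^p\le\alpha_p+\varepsilon+2^F\cdot F\cdot\frac{2F^2}\zeta\le\alpha_p+2\varepsilon.$$

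Adding the five contributions and using $19HC^{p-1}\le\varepsilon$, we obtain
$$\varphi_p(W)\le(\alpha_p+4\varepsilon)\Theta+b^2N^{2p}+3bnN.$$
The numbers $b,n,H,C$ are polynomial in the size of the instance and do not depend on $K$. After division by $\Theta$, the last two terms are at most a polynomial in that size times $K^{-\min(p,1-p)}$. A polynomially large $K$ therefore gives $\varphi_p(W)\le(\alpha_p+5\varepsilon)\Theta$.

The network is built in polynomial time, and $\varepsilon$ is arbitrary. $\square$

**Remark.** We have $\alpha_{0.05}\approx0.643$ and $\alpha_{0.2}\approx0.681$, and $\alpha_p\to1-1/e$ as $p\to0$. So, unless $P=NP$, the greedy guarantee of [5] is asymptotically optimal on these networks as $p\to0$.

## 4. RESOLUTION OF THE THREE REMAINING CASES

We now show that the cancellations of Lemma 3.1 at $p=-1,0,1$ occur in every network. The proof aggregates the flows by destination, a change of variables that is classical in routing theory [7].

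### 4.1 Closed formulas

**PROPOSITION 4.1.** *Let $M$ be given by (1), with arbitrary rates $t_e\ge0$. Let sums and products range over the links with $\nu_e\ge1$. Then*
$$\operatorname{rank}M=\sum_e\big(1+(\nu_e-1)\mathbf 1_{t_e>0}\big),\qquad\operatorname{trace}M=\sum_e(1+t_e)\ell_e.$$
*If all the rates are positive, then*
$$\det M=\prod_et_e^{\nu_e-1}(t_e+\nu_e),\qquad\operatorname{trace}M^{-1}=\sum_e\Big(2-\frac1{\nu_e}\Big)\Big(\frac{\nu_e-1}{t_e}+\frac1{t_e+\nu_e}\Big).$$

PROOF. Since shortest paths are unique, the routes to a destination $d$ form a tree directed toward $d$. For $u\ne d$, let $y_{u,d}$ be the total traffic to $d$ that leaves $u$, and write $y=Tx$. Flow conservation gives
$$x_{u,d}=y_{u,d}-\sum_{u'}y_{u',d}, \tag{7}$$
where $u'$ ranges over the children of $u$ in the tree of $d$. In a suitable order, $T$ is triangular with unit diagonal, so $\det T=1$.

Assign the coordinate $(u,d)$ to the link by which $u$ forwards traffic to $d$. This partitions the coordinates, and the link $e$ receives $\nu_e$ of them. Netflow on $e$ observes these coordinates of $y$ one by one, and SNMP observes their sum. Hence
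$$M=T^T\Big(\bigoplus_e\,(J_{\nu_e}+t_e\,\mathrm{Id})\Big)T.$$
The block of $e$ has the eigenvalue $t_e+\nu_e$ once and the eigenvalue $t_e$ with multiplicity $\nu_e-1$. This gives the rank and the determinant. The trace is read directly from (1).

For the inverse, consider a link $e=(u\to v)$ and the columns of $T^{-1}$ assigned to it. By (7), the column $(u,d)$ has an entry $1$ at $(u,d)$, an entry $-1$ at $(v,d)$ if $v\ne d$, and no other nonzero entry. These columns involve distinct destinations, so they are orthogonal.

A link that lies on a shortest path is itself the shortest path between its ends. So $v$ is one of the $\nu_e$ destinations, and the squared norms of the columns add up to $2\nu_e-1$. Finally, every diagonal entry of $(J_{\nu_e}+t_e\,\mathrm{Id})^{-1}$ equals $\frac1{\nu_e}\big(\frac{\nu_e-1}{t_e}+\frac1{t_e+\nu_e}\big)$. The last formula follows. $\square$

**COROLLARY 4.2.** *Selecting $n$ links with the largest $\nu_e$ maximizes the rank when $a=0$. The same design is both D-optimal and A-optimal for every $a>0$. Selecting $n$ links with the largest $\ell_e$ is T-optimal for every $a\ge0$.*

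PROOF. By Proposition 4.1, the rank, $\log\det M$, $\operatorname{trace}M^{-1}$ and $\operatorname{trace}M$ are sums with one term per link. So it is optimal to select the links with the largest individual gains. Unused links gain nothing. For a used link, the gain is $\ell_e$ for the trace and $\nu_e-1$ for the rank.

Let $a>0$. Selecting a link with $\nu\ge1$ destinations multiplies the determinant by
$$\Big(1+\frac1a\Big)^{\nu-1}\frac{a+\nu+1}{a+\nu}.$$
When $\nu$ increases by one, this factor is multiplied by $(1+1/a)\big(1-(a+\nu+1)^{-2}\big)>1$.

The same selection lowers $\operatorname{trace}M^{-1}$ by
$$\Big(2-\frac1\nu\Big)\Big(\frac{\nu-1}{a(a+1)}+\frac1{(a+\nu)(a+\nu+1)}\Big).$$
Both factors increase with $\nu$. Indeed, in the second factor, the first term grows by $1/(a(a+1))$ at each step, which exceeds the whole second term. $\square$

**Remark.** These designs are computed from the forwarding tables alone, with no eigenvalue computation. With unequal costs, the same formulas turn the three problems into knapsack problems. With continuous sampling rates, they give separable convex programs.

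### 4.2 Discussion of small exponents

Corollary 4.2 and Theorem 3.5 describe very different behaviors at $p=0$ and at a small fixed $p>0$. The next bound shows that the easy behavior persists, approximately, while $p\log N$ is small.

**PROPOSITION 4.3.** *Let $a=0$ and $0<p\le1$. A feasible design of maximal rank achieves at least the fraction $(2N^3)^{-p}$ of the maximum of $\varphi_p$.*

PROOF. The matrix $M(W)$ has integer entries. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. The arithmetic-geometric mean inequality gives $\varphi_p(W)\ge\operatorname{rank}M(W)$.

Every eigenvalue is at most $\operatorname{trace}M(W)\le2N^3$, so $\varphi_p(W)\le(2N^3)^p\operatorname{rank}M(W)$. Apply the first bound to a design of maximal rank, and the second to a design maximizing $\varphi_p$. $\square$

## 5. CONCLUSIONS AND PERSPECTIVES

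For per-destination reports, unique shortest paths and a full traffic matrix, we have classified the unit-cost deployment problem for all admissible parameters. Unless $P=NP$, the tractable exponents are exactly those at which two monitors never interact. In this model, an operator who is free to choose the criterion can obtain an exactly A- and D-optimal design by counting destinations.

Several points are not settled here. We do not give an algorithm matching the bound of Theorem 3.5, and we have left aside negative exponents without background sampling. Our hard networks have large degrees and asymmetric link lengths, so they say nothing about trees or sparse planar backbones. Finally, the factorization of Section 4 uses a single next hop per destination, and it does not cover traffic that is split over several paths.

## APPENDIX

### Proof of Lemma 3.3

The argument follows Feige [6] and Barman, Fawzi and Fermé [3].

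A *Label Cover* instance is a bipartite graph $(U,V,E)$, regular on each side, with a map $\pi_{uv}:[L]\to[R]$ for each edge. A labeling gives each $u\in U$ a label in $[L]$ and each $v\in V$ a label in $[R]$. It satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

We use the following consequence of the PCP theorem and parallel repetition [12, 6]. For every $\delta>0$, there are constants $L,R$ for which it is NP-hard to distinguish the instances where some labeling satisfies all the edges from those where no labeling satisfies more than a fraction $\delta$ of them.

Fix an integer $h\ge2$. The elements of $\Omega$ are the tuples $(v,u_1,\dots,u_h,\chi)$, where $v\in V$, the $u_j$ are neighbors of $v$ (repetitions are allowed), and $\chi$ is a map from $[R]$ to $[h]$. There is one set for each pair $(u,\lambda)\in U\times[L]$. It contains the tuples for which $u$ is a neighbor of $v$ and $u_{\chi(\pi_{uv}(\lambda))}=u$. Each element lies in at most $F=hL$ sets. Put $k=|U|$.

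Suppose that a labeling satisfies all the edges. Select, for each $u$, the set given by its label. If $v$ has the label $\rho$, the tuple $(v,u_1,\dots,u_h,\chi)$ belongs to the selected set of $u_{\chi(\rho)}$ and to no other selected set. This proves (Y).

Suppose now that no labeling satisfies more than a fraction $\delta$ of the edges. Let $I$ be a random family with $\mathbb E|I|\le k$, and put $\Lambda(u)=\{\lambda:(u,\lambda)\in I\}$. Draw a uniform element of $\Omega$, independently of $I$. The number of sets of $I$ that contain it is
$$X=\sum_{j=1}^h\ \sum_{\lambda\in\Lambda(u_j)}\mathbf 1\big[\chi(\pi_{u_jv}(\lambda))=j\big].$$
By regularity, each $u_j$ is uniform in $U$. So $Y=\sum_j|\Lambda(u_j)|$ has mean at most $h$.

Let $B$ be the event that the $h$ sets $\pi_{u_jv}(\Lambda(u_j))$ are not pairwise disjoint. This event does not depend on $\chi$.

*Outside $B$.* Condition on everything except $\chi$. Then $X=\sum_\rho m_\rho\xi_\rho$, where the $\xi_\rho$ are independent Bernoulli variables of mean $1/h$, and the $m_\rho$ are positive integers with sum $Y$.

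For a concave function $g$ and independent copies $\xi^{(1)},\dots,\xi^{(r)}$ of a variable $\xi$, Jensen's inequality gives $\mathbb E\,g(r\xi)\le\mathbb E\,g(\xi^{(1)}+\dots+\xi^{(r)})$. Applying this to each term in turn, we get
$$\mathbb E_\chi X^p\le\gamma(Y),\qquad\text{where }\gamma(y)=\mathbb E\,\mathrm{Bin}(y,1/h)^p.$$
The increments of $\gamma$ are nonnegative and nonincreasing, because those of $x\mapsto x^p$ are. Hence $\mathbb E\,\gamma(Y)\le\gamma(h)$.

*On $B$.* We always have $\mathbb E_\chi X^p\le(Y/h)^p$. By Hölder's inequality, the event $B$ contributes at most $\Pr[B]^{1-p}$. Thus
$$\mathbb E\,X^p\le\gamma(h)+\Pr[B]^{1-p}.$$

*The probability of $B$.* Let $\theta\ge1$. By Markov's inequality, some list $\Lambda(u_j)$ has more than $\theta$ labels with probability at most $h/\theta$. For $j\ne j'$, let $\eta$ be the probability that both lists have at most $\theta$ labels and that their projections meet.

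Label each $u$ by a uniform member of its list. Independently, label each $v$ by the projection of a uniform member of the list of a uniform neighbor. Use arbitrary labels when a list is empty. In expectation, this labeling satisfies at least a fraction $\eta/\theta^2$ of the edges, so $\eta\le\theta^2\delta$. It follows that
$$\Pr[B]\le h/\theta+h^2\theta^2\delta.$$

As $h\to\infty$, the law $\mathrm{Bin}(h,1/h)$ tends to the Poisson law of mean $1$, with bounded second moments. So $\gamma(h)\to\alpha_p$. Choose first $h$, then $\theta$, and then $\delta$, so that $\gamma(h)\le\alpha_p+\varepsilon/2$ and $\Pr[B]^{1-p}\le\varepsilon/2$. This proves (N). All these parameters are constants, so the reduction takes polynomial time. $\square$
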